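# A characterization of the Banach spaces in which Lipschitz quasimonotone variational inequalities have finite oracle complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the real Banach spaces in which variational inequalities can be solved to accuracy $\varepsilon$ with a number of oracle calls bounded in terms of $\varepsilon$ and the size of the data. The operators are Lipschitz and quasimonotone on the whole space. The feasible sets are bounded, convex and accessed through a minimization oracle. Such a bound exists if and only if it exists for skew linear operators, and we express this by a condition on bilinear forms. One method works in all these spaces. It treats finitely many smooth convex constraints through half-spaces and needs no Lipschitz constant, linesearch or constraint qualification. The class contains every uniformly convex space and every $C^*$-algebra. A Banach lattice belongs to it exactly when it does not contain the spaces $\ell_1^n$ uniformly complemented. The bound comes from Ramsey's theorem and compactness, and is not explicit.

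**Keywords** Variational inequality · Quasimonotone operator · Banach space · Half-space method · Oracle complexity

**Mathematics Subject Classification** 47J20 · 65K15 · 46B07 · 90C60

## 1 Introduction

Let $C$ be a nonempty convex subset of a real Banach space $E$ and let $F:E\to E^*$. The Variational Inequality Problem (VIP) asks for $x\in C$ with

$$\langle F(x),y-x\rangle\ge 0,\quad \forall\,y\in C. \tag{1.1}$$

In a Hilbert space, the standard methods for Lipschitz monotone $F$ are the extragradient method of Korpelevich [15] and the method of Tseng [21],

$$\begin{cases} y_k=P_C(x_k-\alpha_kF(x_k)),\\ x_{k+1}=y_k-\alpha_k(F(y_k)-F(x_k)).\end{cases} \tag{1.2}$$

When $C$ is given by convex inequalities $h_i\le 0$, one may follow Fukushima [7] and replace it by the half-spaces

$$\{z: h_i(x_k)+\langle h_i'(x_k),z-x_k\rangle\le 0\}. \tag{1.3}$$

See [5] for a recent method of this kind. Oyewole, Abass, Mebawondu and Aremu [19] combined (1.2) and (1.3) with adaptive stepsizes, for operators that are pseudomonotone and Lipschitz on a 2-uniformly convex, uniformly smooth space. (Their proof tests (1.1) at points of the half-spaces that need not lie in $C$. We use their setting but none of their results.)

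Uniform convexity also underlies the complexity bounds for non-Euclidean extragradient methods [4, 18, 22]. The projection-free methods of [13] move the requirement to the dual space. On the cube, or on the spectral-norm ball of matrices, these bounds deteriorate with the dimension. For smooth convex minimization, in contrast, the conditional gradient method has the rate $O(1/k)$ in every Banach space [6].

It is therefore natural to ask what a space must satisfy for the VIP to be solvable with a uniform bound on the work. We show that the only obstruction is linear. It consists of arbitrarily long sequences $v_1,\dots,v_n$ in the unit ball, with skew forms $\omega$ of norm at most one, such that

$$\omega(v_i,v_j)\ge\theta,\quad i<j, \tag{1.4}$$

for a fixed $\theta>0$. We call a space without such sequences *skew-stable*.

The pattern (1.4) is that of Gossez's operator on $\ell_1$ [8]. The closest earlier work is that of Bauschke and Borwein [2]. They studied the spaces on which all bounded *linear* monotone operators are of dense type, and showed that in Banach lattices the obstruction is a complemented copy of $\ell_1$. Triangular patterns also govern minimax theorems and best-response methods for infinite matrix games [1, 10]. The main task here is to pass from linear to nonlinear operators. Our results are as follows.

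(i) In a skew-stable space, one half-space method finds $\varepsilon$-solutions on bounded convex sets in a uniformly bounded number of iterations, for operators that are Lipschitz and quasimonotone on $E$ (Theorem 3.9). Reflexivity and weak continuity are not assumed.

(ii) In every other space, no method that accesses the set through a minimization oracle of fixed accuracy has such a bound. This holds even for randomized methods and known skew linear operators (Theorem 3.10).

(iii) The bound in (i) is the same for all $C^*$-algebras. In particular, it is independent of the dimension for matrices with the spectral norm (Example 4.2).

(iv) A Banach lattice is skew-stable exactly when it does not contain the $\ell_1^n$ uniformly complemented. For lattices, the condition is also necessary for deterministic methods that evaluate $F$ exactly and work on the unit ball (Theorem 4.4).

These results concern approximate solutions, since exact ones need not exist in a nonreflexive space. We obtain no explicit rate.

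Section 2 collects definitions and known facts. Section 3 presents the method and the characterization. Section 4 treats concrete spaces, and Section 5 concludes.

## 2 Preliminaries

We write $B_E$ for the closed unit ball of $E$, and $\overline K^{\,*}$ for the weak$^*$ closure in $E^{**}$ of a set $K\subset E$. For a Lipschitz map $G:E\to E^*$, let $\|G\|_{\rm Lip}$ be the larger of $\|G(0)\|$ and the Lipschitz constant of $G$. For the operator $F$ under consideration, put

$$b(x,y)=\langle F(x),y-x\rangle ,$$

where $y$ may lie in the bidual. This function is affine in $y$.

**Definition 2.1** The operator $F:E\to E^*$ is

(a) monotone, if $b(x,y)+b(y,x)\le0$ for all $x,y\in E$;

(b) pseudomonotone, if $b(x,y)\ge0$ implies $b(y,x)\le0$;

(c) quasimonotone, if $b(x,y)>0$ implies $b(y,x)\le0$.

Each property implies the next. A linear $F$ is *skew* if $\langle F(x),x\rangle=0$ for all $x$, and it is then monotone.

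**Definition 2.2** A *$\theta$-ladder* is a sequence $v_1,\dots,v_n\in B_E$ satisfying (1.4) for some skew bilinear form $\omega$ on $E$ with $\|\omega\|\le1$. Let $\lambda_E(\theta)$ be the supremum of the lengths of $\theta$-ladders. The space $E$ is *skew-stable* if $\lambda_E(\theta)<\infty$ for every $\theta\in(0,1]$.

Let $X=\prod_{\mathcal U}E_n$ be an ultraproduct of Banach spaces [11]. We call $G:X\to X^*$ *internal* if there are maps $G_n:E_n\to E_n^*$ with $\sup_n\|G_n\|_{\rm Lip}<\infty$ and

$$\langle G((x_n)),(z_n)\rangle=\lim_{\mathcal U}\langle G_n(x_n),z_n\rangle .$$

If $G$ is internal and $x\in X$, then so is $y\mapsto G((1-t)y+tx)$ for $0\le t\le1$. This includes the constant map with value $G(x)$. If every $G_n$ is quasimonotone, then so is $G$.

We use the finite Ramsey theorem, the minimax theorem, Kakutani's fixed point theorem, and the solvability of (1.1) for a continuous operator on a polytope. The following results are needed only in Section 4.

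**Lemma 2.3** [12] *If $E$ is superreflexive and $\theta>0$, there is a bound on the length of sequences $v_1,\dots,v_n\in B_E$ such that $\operatorname{conv}\{v_1,\dots,v_k\}$ and $\operatorname{conv}\{v_{k+1},\dots,v_n\}$ are at distance at least $\theta$ for every $k<n$.*

**Lemma 2.4** [9] *For every complex bilinear form $B$ of norm at most one on a $C^*$-algebra, there is an operator $T$ into a Hilbert space with $\|T\|\le2$ and $|B(x,z)|\le\|x\|\,\|Tz\|$.*

**Lemma 2.5**

(a) [20] *Let $Z$ be a Banach lattice containing no copy of $c_0$, and let $S\subset Z$ be bounded and not relatively weakly compact. Then there is a weakly unconditionally Cauchy series $\sum z_n^*$ in $Z^*$ with $\limsup_n\sup_{z\in S}|z_n^*(z)|>0$.*

(b) [3] *A Banach space contains $c_0$ if it has a weakly unconditionally Cauchy series whose terms do not tend to zero in norm.*

(c) [11] *The dual of an ultrapower of $E$ is finitely representable in $E^*$.*

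## 3 Main result

In this section, we state the method, prove that it stops in skew-stable spaces, and then prove the converse.

**Assumption 3.1**

(A1) *The set $Q\subset B_E$ is convex, $m\ge0$, and $C=\{x\in Q:h_i(x)\le0,\ i=1,\dots,m\}$ is nonempty.*

(A2) *The operator $F:E\to E^*$ is quasimonotone on $E$ and $\|F\|_{\rm Lip}\le1$.*

(A3) *Each $h_i:E\to\mathbb R$ is convex and Gâteaux differentiable, with $|h_i(0)|\le1$ and $\|h_i'\|_{\rm Lip}\le1$.*

An *$\varepsilon$-solution* is a point $x\in Q$ such that

$$h_i(x)\le\varepsilon\quad(1\le i\le m),\qquad \langle F(x),y-x\rangle\ge-\varepsilon,\quad\forall\,y\in C.$$

When $m=0$, such a point lies in $C=Q$.

Fix, once and for all, probability vectors $\pi^k=(\pi^k_0,\dots,\pi^k_{k-1})$, $k\ge1$. We require that every finite probability vector with rational entries, padded with zeros, equals $\pi^k$ for infinitely many $k$.

---

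**Algorithm 1** Half-space method for the VIP.

**Initialization:** Choose $\varepsilon>0$ and $w_0\in Q$. Set $C_0=Q$ and $k=1$.

**Step 1:** Compute $x_k=\sum_{j<k}\pi_j^kw_j$ and set
$$C_k=\{z\in C_{k-1}:h_i(x_k)+\langle h_i'(x_k),z-x_k\rangle\le0,\ i=1,\dots,m\}.$$

**Step 2:** Find $w_k\in C_k$ with
$$\langle F(x_k),w_k\rangle\le\inf_{z\in C_k}\langle F(x_k),z\rangle+\varepsilon/2 .$$

**Stopping criterion:** If $h_i(x_k)\le\varepsilon$ for all $i$ and $b(x_k,w_k)\ge-\varepsilon/2$, return $x_k$. Otherwise increase $k$ by one and go to Step 1.

---

**Remark 3.2** Convexity gives $C\subset C_k$. Hence Step 2 is well defined, and any returned point is an $\varepsilon$-solution. The constants 1 in Assumption 3.1 are only a normalization: other bounded sets and Lipschitz data reduce to it by rescaling $x$, $F$, the $h_i$ and $\varepsilon$, which leaves the run unchanged. The method is an exhaustive variant of simplicial decomposition [16].

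The first lemma averages derivatives, in the manner of Lindenstrauss [17]. Exponential weights turn the averaged derivative into an exact difference. Below, $U_1,U_2,\dots$ are independent exponential random variables with mean one.

**Lemma 3.3** *Let $G:E\to E^*$ be 1-Lipschitz and let $v_1,\dots,v_n\in E$. Put*
$$Y=\frac1n\sum_{i=1}^nU_iv_i,\qquad Y^i=Y-\frac1nU_iv_i .$$
*There is a bilinear form $a$ on $E$ with $\|a\|\le1$ and*

$$a(v_i,z)=n\,\mathbb E\langle G(Y)-G(Y^i),z\rangle,\quad z\in E,\ 1\le i\le n. \tag{3.1}$$

*Proof* Let $V$ be a finite-dimensional subspace containing the $v_i$, and let $\eta>0$. Restricting and mollifying $G$ gives a smooth 1-Lipschitz map $\widetilde G:V\to V^*$ that is uniformly within $\eta$ of the restriction. The form
$$a_{V,\eta}(x,z)=\mathbb E\langle D\widetilde G(Y)x,z\rangle$$
has norm at most one on $V$. For a smooth Lipschitz function $\phi$, integration by parts gives $\mathbb E\phi'(U_i)=\mathbb E\phi(U_i)-\phi(0)$. Apply this, conditionally on $Y^i$, to $\phi(u)=\langle\widetilde G(Y^i+uv_i/n),z\rangle$. We obtain (3.1) for $a_{V,\eta}$, $\widetilde G$ and $z\in V$. Now take the pointwise limit along an ultrafilter on the pairs $(V,\eta)$, directed by increasing $V$ and decreasing $\eta$. □

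The next lemma extracts a linear ladder from a nonlinear one. Its use of Ramsey's theorem is related to Kalton's concentration argument [14]. No monotonicity is involved.

From here to Theorem 3.9, fix a function $\lambda:(0,1]\to\mathbb N$.

**Lemma 3.4** *For each $\delta\in(0,1]$ there is an integer $M(\delta)$, depending only on $\delta$ and $\lambda$, with the following property. Suppose that $\lambda_E\le\lambda$, that $\|G\|_{\rm Lip}\le1$, and that $v_1,\dots,v_{M(\delta)}\in B_E$. Then there are $j$ and $y\in\operatorname{conv}\{v_1,\dots,v_{j-1}\}$ with $\langle G(y),v_j-y\rangle>-\delta$.*

*Proof* Suppose that $v_1,\dots,v_M\in B_E$ satisfy

$$\langle G(y),v_j-y\rangle\le-\delta\quad\text{for all } j \text{ and all } y\in\operatorname{conv}\{v_1,\dots,v_{j-1}\}. \tag{3.2}$$

This property passes to subsequences. Let $n$ be a large integer, to be chosen in terms of $\delta$ and $\lambda$.

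To each set $S=\{s_1<\dots<s_{n-1}\}$ of indices assign the vector $p(S)\in[-2,2]^{n-1}$ with entries
$$p(S)_k=\mathbb E\Big\langle G\Big(\frac1n\sum_{l=1}^{n-1}U_lv_{s_l}\Big),v_{s_k}\Big\rangle .$$
Divide this cube into finitely many cells of diameter at most $\delta/(64n)$ in the maximum norm. If $M$ is large enough in terms of $n$ and $\delta$, Ramsey's theorem gives $n$ indices all of whose $(n-1)$-element subsets have their vectors in one cell. Rename the corresponding points $v_1,\dots,v_n$, keeping their order, and fix a vector $p$ in that cell.

Take $Y$ and $a$ from Lemma 3.3, and put
$$q_k=\mathbb E\langle G(Y),v_k\rangle,\qquad \alpha_k=n(q_k-p_{k-1})\ \ (k\ge2),\qquad \beta_k=n(q_k-p_k)\ \ (k\le n-1).$$
When $v_i$ is deleted, $v_k$ occupies position $k-1$ if $i<k$, and position $k$ if $i>k$. Hence (3.1) gives

$$|a(v_i,v_k)-\alpha_k|\le\frac\delta{64}\ \ (i<k),\qquad |a(v_i,v_k)-\beta_k|\le\frac\delta{64}\ \ (i>k). \tag{3.3}$$

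In particular $|\alpha_k|,|\beta_k|\le2$. Summing the identities $n(q_k-q_{k+1})=\beta_k-\alpha_{k+1}$, we get

$$q_l-q_n\le\frac4n+\frac1n\sum_{k=2}^{n-1}(\beta_k-\alpha_k)_+,\quad 1\le l\le n. \tag{3.4}$$

We next bound the average of the left side from below. The point $\widehat Y=\sum_{i<n}U_iv_i/\sum_{i<n}U_i$ lies in $\operatorname{conv}\{v_1,\dots,v_{n-1}\}$, and
$$d:=\|Y-\widehat Y\|\le\frac{U_n}n+\Big|\frac1n\sum_{i<n}U_i-1\Big| .$$
Thus $\mathbb Ed^2=O(1/n)$, where all implied constants are absolute. The numbers $\langle G(Y),v_n-Y\rangle$ and $\langle G(\widehat Y),v_n-\widehat Y\rangle$ differ by at most $4d+d^2$. So (3.2) yields
$$q_n-\mathbb E\langle G(Y),Y\rangle\le-\delta+O(n^{-1/2}).$$
Since $U_l-1$ has mean zero and is independent of $Y^l$,
$$\mathbb E\langle G(Y),Y\rangle-\frac1n\sum_lq_l=\frac1n\sum_l\mathbb E\big[(U_l-1)\langle G(Y)-G(Y^l),v_l\rangle\big]=O(1/n).$$
Therefore $\frac1n\sum_l(q_l-q_n)\ge\delta-O(n^{-1/2})$. For large $n$, (3.4) now gives
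$$\sum_{k=2}^{n-1}(\beta_k-\alpha_k)_+\ge\frac{\delta n}2 .$$

Each term is at most 4, so at least $\delta n/16$ indices satisfy $\beta_k-\alpha_k\ge\delta/4$. Cover $[-2,2]$ by at most $33/\delta$ intervals of length $\delta/8$. Among those indices we find a set $I$, with $|I|\ge\delta^2n/528$, on which $\beta_k$ varies by at most $\delta/8$.

The skew form $\omega(x,z)=\frac12(a(z,x)-a(x,z))$ has norm at most one. For $i<k$ in $I$, (3.3) gives
$$\omega(v_i,v_k)\ge\frac12\Big(\beta_i-\alpha_k-\frac\delta{32}\Big)\ge\frac12\Big(\frac\delta8-\frac\delta{32}\Big)>\frac\delta{32}.$$
This is impossible if $n$ also satisfies $\delta^2n/528>\lambda(\delta/32)$. □

In Lemmas 3.5–3.8, $X=\prod_{\mathcal U}E_n$ is an ultraproduct of spaces with $\lambda_{E_n}\le\lambda$. Lemma 3.4 holds in $X$, with "$\ge-\delta$" in its conclusion, for internal maps with $\|G_n\|_{\rm Lip}\le1$. To see this, apply it in each $E_n$ and take the ultralimits of $j$ and of the convex coefficients.

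We deduce a nonlinear form of Goldstine's theorem, in which the test functionals depend on the approximating point.

**Lemma 3.5** *Let $K\subset B_X$ be convex, let $\xi\in\overline K^{\,*}$, and let $G_1,\dots,G_r$ be internal. For every $\delta>0$ there is $y\in K$ with*
$$|\langle G_l(y),\xi-y\rangle|<\delta,\quad l=1,\dots,r.$$

*Proof* By scaling, assume that $\|G_{l,n}\|_{\rm Lip}\le1$ and $\delta\le1$. Put $t_l(y)=\langle G_l(y),\xi-y\rangle$, so that $|t_l|\le4$ on $K$. If the assertion fails, then $\sum_lt_l^2\ge\delta^2$ on $K$.

Choose $\eta>0$ with $r(8\eta+\eta^2)\le\delta^2/2$, and let $M=M(\delta^2/(96r))$. The image of a polytope under $G_l$ is norm compact, and bounded weak$^*$ convergence is uniform on norm compact sets. We can therefore choose $v_1,\dots,v_{M+1}\in K$ successively so that
$$|\langle G_l(y),v_j-\xi\rangle|\le\eta\quad\text{for all } l \text{ and all } y\in\operatorname{conv}\{v_1,\dots,v_{j-1}\}.$$
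Define
$$G(y)=-\sum_{l=1}^r\langle G_l(y),v_{M+1}-y\rangle\,G_l(y),\quad y\in B_X,$$
and extend $G$ to $X$ by composing with the radial retraction onto $B_X$. Each summand is 12-Lipschitz on the ball, and the retraction is 2-Lipschitz. The same formula in each $E_n$ shows that $G$ is internal, with $\|G_n\|_{\rm Lip}\le24r$.

For $j\le M$ and $y\in\operatorname{conv}\{v_1,\dots,v_{j-1}\}$,
$$\langle G(y),v_j-y\rangle\le-\sum_lt_l(y)^2+r(8\eta+\eta^2)\le-\delta^2/2 .$$
This contradicts Lemma 3.4 for $G/(24r)$. □

In the next three lemmas, $F:X\to X^*$ is internal and quasimonotone, with $\|F\|_{\rm Lip}\le1$.

**Lemma 3.6** *Let $0<c\le1$ and $\Lambda=12/c$, and put $\psi(t)=\max\{\Lambda t,t/\Lambda\}$. If $x,y\in2B_X$ and $\|F(x)\|,\|F(y)\|\ge c$, then*
$$b(x,y)\le\psi(-b(y,x)).$$

*Proof* Suppose first that $t=b(x,y)>0$. Then $s=t/12\le1$. For $u\in B_X$, the Lipschitz bound gives $b(x+su,y)\ge t-8s>0$. By quasimonotonicity,
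$$0\ge b(y,x+su)=b(y,x)+s\langle F(y),u\rangle .$$
Taking the supremum over $u$ gives $b(y,x)\le-t/\Lambda$, which implies the assertion.

If $b(y,x)>0$, the same argument gives $b(x,y)\le-b(y,x)/\Lambda=\psi(-b(y,x))$. If both numbers are nonpositive, the assertion is immediate. □

For a convex set $K\subset B_X$, write $\operatorname{gap}_K(x)=\sup_{w\in K}(-b(x,w))$.

**Lemma 3.7** *Let $K\subset B_X$ be convex, and suppose that $\operatorname{gap}_K\ge\varepsilon$ on $K$, where $0<\varepsilon\le1$. There are $\delta,\sigma\in(0,1)$, depending only on $\varepsilon$, with the following property. Whenever $y_1,\dots,y_r\in K$ satisfy $b(y_i,y_j)\ge-\delta$ for all $i,j$, some $w\in K$ satisfies*
$$b(y,w)\le-\sigma,\quad\forall\,y\in\operatorname{conv}\{y_1,\dots,y_r\}.$$

*Proof* We have $\|F\|\ge\varepsilon/2$ on $K$. So Lemma 3.6 applies, with $\Lambda=48/\varepsilon$, to all points within $\varepsilon/4$ of $K$. Put
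$$s=\frac{\varepsilon}{40\Lambda^2},\qquad\delta=\frac{s^2}\Lambda,\qquad\sigma=5s .$$
By that lemma $b(y_i,y_j)\le\psi(\delta)=s^2$, and thus $|b(y_i,y_j)|\le s^2$.

Let $\mu$ be a probability vector and let $u\in B_X$. Put $y_\mu=\sum\mu_iy_i$ and $z=y_\mu-su$. Then
$$s\langle F(z),u\rangle=\sum_i\mu_ib(z,y_i)\le\sum_i\mu_i\psi(-b(y_i,z))\le\sum_i\mu_i\psi\big(\delta+s\langle F(y_i),u\rangle\big).$$
The function $\psi$ is positively homogeneous and $\Lambda$-Lipschitz, and $\|F(z)-F(y_\mu)\|\le s$. Consequently
$$\langle F(y_\mu),u\rangle\le\sum_i\mu_i\psi(\langle F(y_i),u\rangle)+2s .$$
Since $\ps(t)=\max\{\rho t:1/\Lambda\le\rho\le\Lambda\}$, the minimax theorem gives $\rho\in[1/\Lambda,\Lambda]^r$ with
$$\Big\|F(y_\mu)-\sum_i\mu_i\rho_iF(y_i)\Big\|\le2s .$$
Pair this with $w-y_\mu$ and use $\Lambda|b(y_i,y_\mu)|\le\Lambda s^2\le s$. We obtain

$$\Big|b(y_\mu,w)-\sum_i\mu_i\rho_ib(y_i,w)\Big|\le5s,\quad\forall\,w\in K. \tag{3.5}$$

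Let $R(\mu)$ be the set of all $\rho\in[1/\Lambda,\Lambda]^r$ satisfying (3.5). The map $R$ has nonempty convex values and a closed graph.

We claim that some $w\in K$ has $b(y_i,w)\le-\varepsilon/(4\Lambda)$ for all $i$. Otherwise, separation in $\mathbb R^r$ gives a probability vector $\nu$ with
$$\sum_i\nu_ib(y_i,w)\ge-\frac\varepsilon{4\Lambda},\quad\forall\,w\in K.$$
Define $\mu_i(\rho)=\kappa(\rho)\nu_i/\rho_i$, where $\kappa(\rho)=(\sum_j\nu_j/\rho_j)^{-1}\le\Lambda$. Kakutani's theorem gives $\rho\in R(\mu(\rho))$. For $\mu=\mu(\rho)$, inequality (3.5) yields $\operatorname{gap}_K(y_\mu)\le\varepsilon/4+5s<\varepsilon$. This contradiction proves the claim.

For that $w$ and every $\mu$, (3.5) gives $b(y_\mu,w)\le-\varepsilon/(4\Lambda^2)+5s=-\sigma$. □

**Lemma 3.8** *If $K\subset B_X$ is nonempty, separable and convex, then $\inf_{x\in K}\operatorname{gap}_K(x)=0$.*

*Proof* Suppose that $\operatorname{gap}_K\ge\varepsilon$ on $K$ for some $\varepsilon\in(0,1]$, and take $\delta,\sigma$ from Lemma 3.7.

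For each polytope $P\subset K$, let $x_P$ solve (1.1) on $P$. By Lemma 3.6, $b(z,x_P)\le0$ for all $z\in P$. A weak$^*$ cluster point $\xi\in\overline K^{\,*}$ of the net $(x_P)$ therefore satisfies

$$b(z,\xi)\le0,\quad\forall\,z\in K. \tag{3.6}$$

Let $(d_j)$ be dense in $K$. We construct $y_1,y_2,\dots\in K$ such that

(a) $b(y_j,\xi)>-\delta/2$;

(b) $|\langle F(z),\xi-y_j\rangle|<\min\{\delta/2,1/j\}$ for $z\in\{y_1,\dots,y_{j-1},d_1,\dots,d_j\}$;

(c) $b(y_j,y_i)\ge-\delta$ for $i<j$.

Put $t=\delta/8$. At step $j$, apply Lemma 3.5 with tolerance $\min\{t\delta/2,1/j\}$ to the following maps: $F$ itself, the constant maps occurring in (b), and $y\mapsto F(y+t(y_i-y))$ for $i<j$. The resulting point $y_j$ satisfies (a) and (b). For (c), let $z=y_j+t(y_i-y_j)\in K$. By (3.6),
$$t\langle F(z),y_i-y_j\rangle\ge\langle F(z),\xi-y_j\rangle\ge-t\delta/2 .$$
Since $\|F(z)-F(y_j)\|\le2t$, it follows that $b(y_j,y_i)\ge-\delta/2-4t=-\delta$.

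Properties (a) and (b) also give $b(y_i,y_j)\ge-\delta$ for $i<j$. Hence Lemma 3.7 applies to $y_1,\dots,y_r$ for every $r$. Let $\zeta\in\overline K^{\,*}$ be a cluster point of the points it provides, and put $D=\operatorname{conv}\{y_1,y_2,\dots\}$. Then
$$b(y,\zeta)\le-\sigma,\quad\forall\,y\in D.$$
Let $\xi'\in\overline D^{\,*}$ be a cluster point of $(y_j)$. By (b), it agrees with $\xi$ on every $F(d_j)$, and hence on $F(K)$. So $\xi'$ also satisfies (3.6).

Finally, put $\gamma=\sigma/16$ and $K'=(1-\gamma)D+\gamma K\subset K$. Every $z\in K'$ is within $2\gamma$ of a point of $D$, so $b(z,\zeta)\le-\sigma+8\gamma=-\sigma/2$. Thus
$$b\big(z,(1-\gamma)\xi'+\gamma\zeta\big)\le-\gamma\sigma/2,\quad\forall\,z\in K'.$$
Since $(1-\gamma)\xi'+\gamma\zeta\in\overline{K'}^{\,*}$, this contradicts Lemma 3.5. □

We can now prove that the method stops.

**Theorem 3.9** *For every $\lambda:(0,1]\to\mathbb N$, $m\ge0$ and $\varepsilon>0$, there is an integer $N$ with the following property. If $\lambda_E\le\lambda$ and Assumption 3.1 holds, then every run of Algorithm 1 returns an $\varepsilon$-solution within $N$ iterations.*

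*Proof* Otherwise, for every $n$ there are a space $E_n$ with $\lambda_{E_n}\le\lambda$, admissible data, and a run that does not stop in its first $n$ iterations. Take their ultraproduct $X$ along a free ultrafilter. We obtain an internal quasimonotone operator $F$, continuous convex functions $h_i$, internal maps $H_i$ induced by the derivatives, and points $x_k,w_k\in B_X$ for all $k$.

The set $K=\operatorname{conv}\{w_0,w_1,\dots\}$ is separable. By the choice of the $\pi^k$, the points $x_k$ are dense in $K$, and each occurs infinitely often in the sequence. Since the runs do not stop, every $k$ satisfies

$$h_i(x_k)\ge\varepsilon\ \text{ for some } i,\qquad\text{or}\qquad b(x_k,w_k)\le-\varepsilon/2. \tag{3.7}$$

Let $W\subset\overline K^{\,*}$ be the set of weak$^*$ cluster points of $(w_k)$. Step 1 gives $h_i(x_k)+\langle H_i(x_k),w_l-x_k\rangle\le0$ for $l\ge k$. By density,

$$h_i(y)+\langle H_i(y),\zeta-y\rangle\le0,\quad\forall\,y\in K,\ \zeta\in W. \tag{3.8}$$

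Consider the convex set $K_0=\{y\in K:h_i(y)\le\varepsilon/2\text{ for all }i\}$. Given $\zeta\in W$ and $x\in X$, apply Lemma 3.5 to $H_1,\dots,H_m$ and the constant map $F(x)$. In view of (3.8), we obtain

$$y\in K_0\quad\text{with}\quad|\langle F(x),\zeta-y\rangle|<\varepsilon/8 . \tag{3.9}$$

In particular, $K_0$ is nonempty. Lemma 3.8 gives $x\in K_0$ with $\operatorname{gap}_{K_0}(x)<\varepsilon/8$. By (3.9), $b(x,\zeta)\ge-\varepsilon/4$ for all $\zeta\in W$.

Choose a term $x'$ of $(x_k)$ so close to $x$ that $h_i(x')<\varepsilon$ for all $i$ and $b(x',\zeta)\ge-\varepsilon/3$ for all $\zeta\in W$. By (3.7), $b(x',w_k)\le-\varepsilon/2$ for the infinitely many $k$ with $x_k=x'$. A cluster point $\zeta\in W$ of these $w_k$ has $b(x',\zeta)\le-\varepsilon/2$, a contradiction. □

For the converse, we specify how a method may access an unknown set $Q\subset B_E$.

- A query to a *$\tau$-oracle* consists of any set $Z\subset E$ and any function $\varphi:B_E\to[-1,1]$. The oracle reports that $Q\cap Z$ is empty, or returns $w\in Q\cap Z$ with $\varphi(w)\le\inf_{Q\cap Z}\varphi+\tau$. This covers Step 2, as well as metric and generalized projections computed to a fixed relative accuracy in objective value.
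- An *exact linear oracle* returns a minimizer over $Q$ of a given element of $E^*$.

A method may compute without restriction between queries. It must succeed for every oracle of the stated kind.

**Theorem 3.10** *For a real Banach space $E$, the following are equivalent.*

(a) *$E$ is skew-stable.*

(b) *For every $\varepsilon>0$ and $m\ge0$, the number of iterations of Algorithm 1 is bounded over all data satisfying Assumption 3.1.*

(c) *For every $\varepsilon>0$ there are $N$ and $\tau>0$ such that, for each skew linear $F$ with $\|F\|\le1$, some randomized method finds an $\varepsilon$-solution on every polytope $C=Q\subset B_E$ with probability at least $1/2$, using at most $N$ calls to a $\tau$-oracle.*

(d) *Statement (c) holds with deterministic methods and exact linear oracles.*

*Proof* Theorem 3.9 gives (a)$\Rightarrow$(b). Algorithm 1 with $m=0$ and $\tau=\varepsilon/4$ shows that (b) implies (c) and (d).

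Suppose now that $\lambda_E(\theta)=\infty$ for some $\theta\in(0,1]$, and fix $\varepsilon<\theta/8$ and $N\ge1$. Take a $\theta$-ladder $v_1,\dots,v_n$ with form $\omega$, where $n$ is large. Define $\langle F(x),z\rangle=-\omega(x,z)$, so that $b(x,z)=-\omega(x,z)$.

*Failure of (c).* Let $Q_k=\operatorname{conv}\{v_1,\dots,v_k\}$. If $x\in Q_k$ and $l>k$, then $b(x,v_l)\le-\theta$. So a point is an $\varepsilon$-solution on at most one $Q_k$.

For each query $(Z,\varphi)$, group the indices $k$ with $Q_k\cap Z\ne\emptyset$ according to the integer $t=\lfloor\tau^{-1}\inf_{Q_k\cap Z}\varphi\rfloor$. If $k_0$ is the least index in a group, fix $w\in Q_{k_0}\cap Z$ with $\varphi(w)<(t+1)\tau$. This is a valid answer for the whole group. We have thus defined $\tau$-oracles for $Q_1,\dots,Q_n$ that together give at most $2/\tau+3$ different answers to any query.

For a fixed random seed, a method then has at most $(2/\tau+3)^N$ possible outputs. On some $Q_k$, its probability of success is at most $(2/\tau+3)^N/n$. This is less than $1/2$ for large $n$.

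*Failure of (d).* We may assume that the method makes exactly $N$ queries $g_1,\dots,g_N$, each of norm one. Put $\delta_t=\theta4^{-t}$ and $I_0=\{1,\dots,n\}$.

On receiving $g_t$, choose $I_t'\subset I_{t-1}$ with $|I_t'|\ge\delta_t|I_{t-1}|/5$ on which $g_t(v_i/2)$ varies by at most $\delta_t/4$. Put $i_t=\min I_t'$ and $I_t=I_t'\setminus\{i_t\}$. Choose $u_t\in B_E$ with $g_t(u_t)\le-3/4$, and set
$$z_t=v_{i_t}/2+\delta_tu_t\in B_E .$$
Answer with a minimizer of $g_t$ among $z_1,\dots,z_t$.

For large $n$, some index $j\in I_N$ remains. For $s>t$, both $g_t(z_s)$ and $g_t(v_j/2)$ are at least $g_t(v_{i_t}/2)-\delta_t/2$, which exceeds $g_t(z_t)$. So all the answers are exact for both
$$Q=\operatorname{conv}\{z_1,\dots,z_N\}\qquad\text{and}\qquad Q'=\operatorname{conv}(Q\cup\{v_j/2\}).$$
Every $x\in Q$ has $b(x,v_j/2)\le-\theta/4+\delta_1/2=-\theta/8$. Hence the output fails on $Q$ or on $Q'$. □

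## 4 Examples

**Example 4.1** Every superreflexive space, and so every uniformly convex space, is skew-stable. Indeed, for a $\theta$-ladder, the functional $\omega(v_k,\cdot)$ is nonpositive on $v_1,\dots,v_k$ and at least $\theta$ on $v_{k+1},\dots,v_n$. Lemma 2.3 then bounds $n$.

**Example 4.2** All $C^*$-algebras, regarded as real spaces, satisfy $\lambda_E\le\lambda$ for a single finite function $\lambda$.

To see this, let $\omega$ be the form of a $\theta$-ladder. The form $\omega(x,z)-i\omega(x,iz)$ is complex linear in $z$. Splitting it into its linear and conjugate linear parts in $x$ gives
$$\omega(x,z)=\operatorname{Re}\big(B_1(x,z)+B_2(x^*,z)\big),$$
where $B_1,B_2$ are complex bilinear of norm at most one. By Lemma 2.4, $|\omega(x,z)|\le\|x\|\,\|Tz\|$ for an operator $T$ into a Hilbert space with $\|T\|\le4$. As in Example 4.1, the initial and final convex hulls of the sequence $(Tv_i/4)$ are at distance at least $\theta/4$. Lemma 2.3 for $\ell_2$ bounds its length.

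Passing to the range of a norm-one projection does not increase $\lambda_E$. So the same bound covers real $L_\infty$ and $C(\Omega)$ spaces, and real or symmetric matrices of any size with the spectral norm. For these spaces, the number $N$ in Theorem 3.9 depends only on $\varepsilon$ and $m$.

**Example 4.3** The space $E$ contains the $\ell_1^n$ *uniformly complemented* if there is $c\in(0,1]$ such that, for every $n$, some operator $P:E\to\ell_1^n$ satisfies

$$\|P\|\le1,\qquad ce_1,\dots,ce_n\in P(B_E). \tag{4.1}$$

By duality, this holds exactly when $E^*$ contains the $\ell_\infty^n$ uniformly.

Such a space is not skew-stable. The form on $\ell_1^n$ with matrix $(\operatorname{sign}(j-i))$ has norm at most one, and composing it with $P$ gives a $c^2$-ladder of length $n$. Examples are $L_1[0,1]$, the trace class, and the reflexive space $(\sum_n\ell_1^n)_{\ell_2}$. Together with Example 4.2, this shows that reflexivity is neither necessary nor sufficient.

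In lattices, this is the only obstruction. It also persists when the feasible set is completely known.

**Theorem 4.4** *For a Banach lattice $E$, the following are equivalent.*

(a) *$E$ does not contain the $\ell_1^n$ uniformly complemented.*

(b) *$E$ is skew-stable.*

(c) *For every $\varepsilon>0$, some deterministic method finds an $\varepsilon$-solution on $C=B_E$ for every affine monotone $F$ with $\|F\|_{\rm Lip}\le1$, using a bounded number of exact evaluations of $F$.*

*Proof* (a)$\Rightarrow$(b). Suppose that there are $\theta$-ladders of every length $n$, with forms $\omega_n$. For a free ultrafilter $\mathcal U$, these forms induce an operator $A:E_{\mathcal U}\to Z=(E^*)_{\mathcal U}$. The ladders induce a bounded sequence $(v_i)$ with
$$\langle Av_i,v_j\rangle\ge\theta\quad(i<j),\qquad\langle Av_i,v_j\rangle\le-\theta\quad(i>j).$$
By Grothendieck's double limit criterion, $\{Av_i\}$ is not relatively weakly compact.

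By (a), no space finitely representable in $E^*$ contains $c_0$. This applies to the lattice $Z$ and, by Lemma 2.5(c), to $(E_{\mathcal U})^*$. Take the series $\sum z_n^*$ given by Lemma 2.5(a) for $S=\{Av_i\}$. Then $\sum A^*z_n^*$ is weakly unconditionally Cauchy in $(E_{\mathcal U})^*$, and its terms do not tend to zero. This contradicts Lemma 2.5(b).

(b)$\Rightarrow$(c) follows from Theorem 3.9.

(c)$\Rightarrow$(a). Suppose that (4.1) holds for all $n$. Consider a method with queries $x_1,\dots,x_{T-1}$ and output $x_T\in B_E$. Put $\eta=c/(6T)$, take an integer $J\ge T/\eta$, and use (4.1) with $n=J^T$. Let $I_0=\{1,\dots,n\}$ and $f_0=\mathbf 1_{I_0}\in\ell_\infty^n$.

When $x_t$ is announced, we choose $I_t\subset I_{t-1}$ with $|I_t|=|I_{t-1}|/J$, and $f_t\in\ell_\infty^n$, such that

$$\|f_t-\mathbf 1_{I_t}\|_\infty\le\eta,\qquad f_t(Px_s)=0\quad(s\le t). \tag{4.2}$$

To do so, take an Auerbach basis $(u_l)$ of $V=\operatorname{span}\{Px_1,\dots,Px_t\}$. The weights $\sum_l|u_l(i)|$, $i\in I_0$, have total at most $T$. Split $I_{t-1}$ into $J$ equal parts and let $I_t$ be the lightest. The restriction of $\mathbf 1_{I_t}$ to $V$ then has norm at most $\eta$. Subtracting a Hahn–Banach extension of this restriction gives $f_t$.

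Define
$$\omega(u,v)=\sum_{t=0}^{T-1}\big(f_{t+1}(u)f_t(v)-f_t(u)f_{t+1}(v)\big),\qquad \langle F(x),z\rangle=\tfrac12\big(\omega(Px,Pz)-cf_0(Pz)\big).$$
With $\mathbf 1_{I_t}$ in place of $f_t$, the matrix of $\omega$ would be $(\operatorname{sign}(k_i-k_j))$, where $k_i=\max\{t:i\in I_t\}$. Hence $\|\omega\|\le1+6T\eta\le2$. So $F$ is affine and monotone, with $\|F\|_{\rm Lip}\le1$. By (4.2), $F(x_s)$ involves only $f_0,\dots,f_s$, so each query can be answered when it is made.

Take $i\in I_T$ and $z\in B_E$ with $Pz=ce_i$. We have $|f_t(e_i)-1|\le\eta$ for all $t$, and $f_T(Px_T)=0$. Telescoping gives $|\omega(Px_T,e_i)+f_0(Px_T)|\le4T\eta$. Therefore
$$2\langle F(x_T),x_T-z\rangle=c^2-c\big(\omega(Px_T,e_i)+f_0(Px_T)\big)\ge c^2/3 .$$
Thus (c) fails for $\varepsilon<c^2/6$. □

## 5 Conclusion

We considered variational inequalities on bounded convex sets given by a minimization oracle, with operators that are Lipschitz and quasimonotone on the whole space. They can be solved approximately with a uniformly bounded number of calls exactly when the skew linear ones can, that is, exactly in skew-stable spaces. This class extends well beyond uniform convexity, and for lattices it is described by the absence of uniformly complemented $\ell_1^n$.

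Algorithm 1 is exhaustive and is not proposed for practical computation. Two questions remain open. One is to find the true dependence on $\varepsilon$ for $C^*$-algebras. The other is whether skew-stability is necessary outside lattices when the feasible set is the known unit ball.
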